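\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{example}{\bf Example}[section]
\newenvironment{proof}{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Proof.}]}{\hfill $\Box$\end{trivlist}\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Vb}{\overline{V}}

\title{\bf Lower bounds for the varentropy of residual lifetimes
and of truncated unimodal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual varentropy of an IFR lifetime with decreasing density is at most $1$,
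and every convex truncation of a log-concave density on $\R^n$ has varentropy at
most $n$. We show that these constants cannot be lowered for any single distribution
of these classes whose support is unbounded. For every lifetime whose density is
eventually positive and decreasing, the residual varentropy $V(X_t)$ and the
cumulative hazard rate $\Lambda(t)$ satisfy
$\liminf_{t\to\infty}\Lambda(t)[1-V(X_t)]\le 2$. The constant $2$ is sharp, and we
find its sharp analogue, $n(n+1)$, for Schur-constant vectors of $n$ lifetimes. We
deduce that, for every quasi-concave density on $\R^n$ with unbounded support, the
supremum of the varentropy over convex truncations is at least $n$. Unimodality is
essential: over all smooth positive densities on $\R^n$ the infimum of this supremum
is $1$, in every dimension.

\medskip\noindent
{\bf Keywords}: Varentropy; Residual lifetime; Schur-constant vectors; Unimodality;
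Log-concavity; Truncated distributions.

\medskip\noindent
{\bf Mathematics Subject Classification (MSC)}: 60E15; 94A17; 62N05; 52A40
\end{abstract}

\section{Introduction}\label{sec:intro}

The varentropy $V(X)$ of a random variable or vector $X$ with probability density
function (pdf) $f$ is the variance of $-\log f(X)$. It is unchanged by invertible
affine maps, so it describes the shape of a distribution. In reliability theory it is
studied along the residual lifetimes $X_t=[X-t\,|\,X>t]$, where it records how the
shape changes with age. Three groups of earlier results are relevant here.
\\
(a) Di Crescenzo, Paolillo and Su\'arez-Llorens \cite[Theorem 5.3]{DPS} use stochastic
comparisons of pdf-related distributions to prove that $V(X_t)\le1$ if $X_t$ has
increasing failure rate (IFR) and a strictly decreasing pdf. For log-concave lifetimes
this bound is in Di Crescenzo and Paolillo \cite{DP}.
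\\
(b) For log-concave pdf's on $\R^n$, Bobkov and Madiman \cite{BM1} showed that
$V(X)=O(n)$, and Nguyen \cite{Nguyen} and Wang \cite{Wang} that $V(X)\le n$. See
Fradelizi {\em et al.}\ \cite{FMW} for another proof, and \cite{FLM} for $s$-concave
pdf's. The bound passes to every truncation $[X\,|\,X\in K]$ with $K$ convex.
\\
(c) Lower bounds for $V(X_t)$ have been obtained from variance inequalities, as in
\cite[Theorem 3.3]{DP}. They involve an auxiliary function which depends on the
distribution, and do not give a universal constant.
\par
Exponential distributions attain the bounds in (a) and (b). This leaves open whether
some other distribution, for instance one which ages very quickly, satisfies a better
bound at all ages or for all truncations. We prove that for unimodal distributions
this forces the support to be bounded. The main results are the following.
\par
(i) Let $X$ be a vector of $n$ lifetimes with pdf $w(x_1+\dots+x_n)$, where $w$ is
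eventually positive and decreasing, and let $\Lambda$ be the cumulative hazard rate of
a component. Then
$$
 \liminf_{t\to\infty}\Lambda(t)\,[n-V(X_t)]\le n(n+1),
$$
and the constant is attained (Corollary \ref{cor:rate} and Example \ref{ex:gomp}).
For $n=1$ this gives the best possible constant in a second-order improvement of (a).
\par
(ii) Let $\Vb(X)$ be the supremum of the varentropy over the convex truncations of
$X$. If the pdf is quasi-concave on $\R^n$ and has unbounded support, then
$\Vb(X)\ge n$ (Theorem \ref{th:unimodal}). Thus the log-concave pdf's with unbounded
support all have $\Vb(X)=n$, and they minimize $\Vb$ in this much larger class. For
log-concave pdf's with bounded support we bound $n-\Vb(X)$ in terms of the entropy and
the volume of the support, optimally up to an absolute constant (Theorem
\ref{th:volume}).
\par
(iii) Without unimodality the dimension disappears. Every pdf with unbounded convex
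support has $\Vb(X)\ge1$, and for all $n$ and $\varepsilon>0$ there is a smooth,
positive, spherically symmetric pdf on $\R^n$ with $\Vb(X)\le1+\varepsilon$
(Proposition \ref{pr:one} and Theorem \ref{th:example}).
\par
The closest lower bound known to us comes from harmonic analysis. For $n=1$, $\Vb(X)$
is the squared BMO norm of the logarithm of the quantile density, and the inequality
$\Vb(X)\ge1$ follows by a change of variable from the sharp John--Nirenberg theorem of
Slavin and Vasyunin \cite{SV}. In higher dimensions that theorem still yields only the
constant $1$. Our main tool for reaching $n$ is a differential inequality between the
residual entropy, the residual varentropy and the mean residual life (Lemma
\ref{lem:diff}). Its case $n=1$ follows from the derivative formulas of Ebrahimi
\cite{Ebr} and of \cite{DP}. We also borrow two ideas: the thin convex bodies, or
needles, of Lov\'asz and Simonovits \cite{LS}, and the rapid repetition of rescaled
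copies of a function, used for BMO by Stolyarov and Zatitskiy \cite{SZ}.
\par
The paper is arranged as follows. Section \ref{sec:back} contains definitions and the
known results that we use. Section \ref{sec:schur} treats residual lifetimes, Section
\ref{sec:unimodal} treats unimodal random vectors, and Section \ref{sec:osc} treats
general pdf's.
\par
The words increasing and decreasing are used in the weak sense. We write $|A|$ for
Lebesgue measure and $\|x\|$ for the Euclidean norm. A convex body is a compact convex
set with nonempty interior.

\section{Background}\label{sec:back}

Let $X$ have pdf $f$ on $\R^n$ and support $S_X=\{f>0\}$. Its information content,
differential entropy and varentropy are
$$
 IC(X)=-\log f(X),\qquad H(X)=\E[IC(X)],\qquad V(X)={\rm Var}[IC(X)].
$$
A variance is taken to be $+\infty$ when the second moment is infinite.

\begin{definition}\rm
The maximal truncated varentropy of $X$ is
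$\Vb(X)=\sup_K V([X\,|\,X\in K])$, where $K$ runs over the convex bodies with
$\PP(X\in K)>0$.
\end{definition}

\begin{remark}\label{rm:limit}\rm
If $Y'$ is an independent copy of $Y$, then ${\rm Var}[Y]=\frac12\E[(Y-Y')^2]$. By
monotone convergence, the variances conditional on an increasing sequence of events
tend to the variance conditional on their union. Hence allowing unbounded convex sets
does not change $\Vb(X)$, and $V(X)\le\Vb(X)$.
\end{remark}

The pdf $f$ is {\em quasi-concave}, or convex unimodal \cite{DJ}, if all the sets
$\{f>y\}$ are convex. For $n=1$ this is ordinary unimodality. Log-concave pdf's are
quasi-concave.
\par
A vector of lifetimes $X$ is {\em Schur-constant} (see Barlow and Mendel \cite{BaMe})
if its pdf has the form $w(x_1+\dots+x_n)$ on $(0,\infty)^n$. For $n=1$ this is no
restriction. The probability that the components survive the ages $t_1,\dots,t_n$
depends only on $t=t_1+\dots+t_n$, and we denote it by $\Fb(t)$. Given this event, the
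vector $X_t$ of residual lifetimes has pdf $w(t+x_1+\dots+x_n)/\Fb(t)$.
\par
We shall need the associated functions for non-integer dimensions too. By a
{\em generator} with endpoint $b\in(0,\infty]$ we mean a positive decreasing function
$w$ on $(0,b)$, extended by $0$ to the right. Put $\phi=-\log w$ and
$$
 J_kg(t)=\frac1{\Gamma(k)}\int_t^b(r-t)^{k-1}g(r)w(r)\dd r\quad(k>0),
 \qquad J_0g(t)=g(t)w(t).
$$
For $k\ge1$ and $J_k|g|(t)<\infty$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
 J_kg(t)=\int_t^bJ_{k-1}g(s)\dd s.
\end{equation}
For real $k\ge1$ and $t\in[0,b)$ with $J_k1(t)<\infty$, define
$$
 \Fb_k=J_k1,\qquad \Lambda_k=-\log\Fb_k,\qquad
 \lambda_k=\frac{J_{k-1}1}{\Fb_k},\qquad \mu_k=\frac{J_{k+1}1}{\Fb_k}.
$$
Let $m_k(t)$ and $V_k(t)$ be the mean and variance of $\phi$ under the pdf
proportional to $(r-t)^{k-1}w(r)$ on $(t,b)$, and let $H_k=m_k-\Lambda_k$. Multiplying
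$w$ by a constant does not change $V_k$. Since $w$ decreases,
\begin{equation}\label{eq:mono}
 m_k(t)\ge\phi(t),\qquad \Fb_k(s)\ge\frac{(t-s)^k}{\Gamma(k+1)}\,w(t),
 \qquad 0\le s<t<b.
\end{equation}
We omit the index $k$ when it is fixed. If $X$ is Schur-constant with generator $w$
and $k=n$, then $\Fb$, $\Lambda$, $\lambda$ and $\mu$ are the survival function,
cumulative hazard rate, hazard rate and mean residual life of each component.
Moreover $H(X_t)=H_n(t)$ and $V(X_t)=V_n(t)$.
\par
We close the section with the results that will be quoted.
\begin{itemize}
\item[(K1)] If $f$ is log-concave on $\R^n$, then $V(X)\le n$ (see
\cite[Theorem 2.3]{FMW}) and $H(X)\le n-\log\sup f$ (see \cite{BM2}).
\item[(K2)] If $S_X$ is convex and $f^{1/\alpha}$ is concave on it, with $\alpha>0$,
then $V(X)\le\sum_{i=1}^n\alpha^2/(\alpha+i)^2$ (see \cite{FLM}).
\item[(K3)] Let $\psi$ be a function on a bounded interval. If its variance under the
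uniform distribution on each subinterval is at most $v$, where $v<1$, then $e^\psi$ is
integrable (see \cite{SV}).
\item[(K4)] If $P$ is a polynomial of degree $d$, $K\subset\R^n$ is a convex body and
$A\subset K$ has $|A|>0$, then $\sup_K|P|\le(4n|K|/|A|)^d\sup_A|P|$ (Brudnyi and
Ganzburg \cite{BG}).
\end{itemize}

\section{Residual varentropy of Schur-constant lifetimes}\label{sec:schur}

We begin with two differential inequalities. The second one is an equality for
independent exponential lifetimes with a common mean.

\begin{lemma}\label{lem:diff}
Let $w$ be a generator, let $k\ge1$, and assume that $J_k(1+\phi^2)(t_0)<\infty$ for
some $t_0\in[0,b)$. Then $\Lambda$, $m$ and $V$ are locally absolutely continuous on
$[t_0,b)$, and almost everywhere
\begin{equation}\label{eq:crude}
 \lambda V-V'\ge0,\qquad (m')^2\le(\lambda V-V')\,\lambda.
\end{equation}
If also $\mu(t_0)<\infty$, then $\mu$ is locally absolutely continuous there, and
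almost everywhere
\begin{equation}\label{eq:key}
 \left[H+\frac V{2k}-\frac{k-1}2\log\mu\right]'\le-\frac{k-V}{2k}\,\lambda.
\end{equation}
\end{lemma}
\begin{proof}
Absolute continuity follows from (\ref{eq:fubini}), which also gives
$\Lambda'=\lambda$ and, when $\mu$ is finite, $\mu'/\mu=\lambda-1/\mu$. Differentiate
$m\Fb=J_k\phi$ and $V\Fb=J_k(\phi^2)-m^2\Fb$. With $g(r)=\phi(r)-m(t)$ we obtain, for
almost every $t$,
\begin{equation}\label{eq:der}
 m'(t)=-\frac{J_{k-1}g(t)}{\Fb(t)},\qquad
 \lambda(t)V(t)-V'(t)=\frac{J_{k-1}(g^2)(t)}{\Fb(t)}.
\end{equation}
The Cauchy--Schwarz inequality now gives (\ref{eq:crude}).
\par
To improve it, put $u(r)=r-t$. By the definition of $m(t)$,
$$
 J_{k-1}(ug)(t)=(k-1)J_kg(t)=0.
$$
So in the first identity of (\ref{eq:der}) we may replace $g$ by $(1-cu)g$, for any
constant $c$. We have
$$
 \frac{J_{k-1}((1-cu)^2)(t)}{\Fb(t)}=\lambda-2c(k-1)+c^2k(k-1)\mu.
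$$
For $c=1/(k\mu(t))$ this nonnegative quantity equals
$$
 \lambda-\frac{k-1}{k\mu}=\frac1k\left[\lambda+(k-1)\frac{\mu'}\mu\right].
$$
The Cauchy--Schwarz and arithmetic-geometric mean inequalities therefore give
$$
 m'\le\left(\frac{\lambda V-V'}k\right)^{1/2}
 \left(\lambda+(k-1)\frac{\mu'}\mu\right)^{1/2}
 \le\frac{\lambda V-V'}{2k}+\frac\lambda2+\frac{k-1}2\,\frac{\mu'}\mu.
$$
Since $H'=m'-\lambda$, this is (\ref{eq:key}).
\end{proof}

The inequality (\ref{eq:crude}) is enough to show that a bounded residual varentropy
forces polynomial decay.

\begin{proposition}\label{pr:tail}
Let $w$ be a generator with $b=\infty$, and let $k\ge1$ and $v>1$. If
$\Fb_k(t)<\infty$ and $V_k(t)\le v$ for all large $t$, then, as $t\to\infty$,
$$
 \Fb_k(t)=O\big(t^{-k/(\sqrt v-1)}\big),\qquad
 w(t)=O\big(t^{-k\sqrt v/(\sqrt v-1)}\big).
$$
\end{proposition}
\begin{proof}
By (\ref{eq:crude}), for almost all large $t$,
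$$
 m'\le\frac{\lambda V-V'}{2\sqrt v}+\frac{\sqrt v\,\lambda}2
 \le\sqrt v\,\lambda-\frac{V'}{2\sqrt v}.
$$
Hence $\phi(t)\le m(t)\le\sqrt v\,\Lambda(t)+O(1)$. For large integers $j$ define
$s_j$ by $\Lambda(s_j)=j$. From (\ref{eq:mono}),
$$
 (s_{j+1}-s_j)^k\le\Gamma(k+1)\,e^{-j+\phi(s_{j+1})}=O\big(e^{(\sqrt v-1)j}\big).
$$
Summing the increments gives $s_j=O(e^{(\sqrt v-1)j/k})$, which is the first estimate.
The second follows from $w(2t)\le\Gamma(k+1)t^{-k}\Fb(t)$.
\end{proof}

The next theorem bounds the maximal age in terms of the accumulated deficit of the
residual varentropy. Its hypothesis holds for log-concave generators by (K1). For
$n=1$ it also holds for IFR lifetimes with strictly decreasing pdf, by
\cite[Theorem 5.3]{DPS}. We have not tried to optimize the numerical constant.

\begin{theorem}\label{th:main}
Let $X$ be an $n$-dimensional Schur-constant vector whose generator has endpoint
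$b\in(0,\infty]$. Assume that $V(X_t)\le n$ for all $t\in[0,b)$, and put
$$
 D(t)=\int_0^t[n-V(X_s)]\,\lambda(s)\dd s.
$$
Then
\begin{equation}\label{eq:main}
 b\le270\,e^{H(X)/n}\int_0^b\exp\left\{-\frac{D(t)}{n(n+1)}\right\}\lambda(t)\dd t.
\end{equation}
\end{theorem}
\begin{proof}
The entropy is finite because $V(X)<\infty$. Both sides of (\ref{eq:main}) scale in
the same way, so we may assume $H(X)=0$. The mean $\mu(0)$ is finite. This is clear if
$b<\infty$, and otherwise it follows from Proposition \ref{pr:tail} with $k=n$ and
$v=n+1$, because $n/(\sqrt{n+1}-1)>1$. Independent exponential lifetimes maximize the
entropy for given means, so $0=H(X)\le n(1+\log\mu(0))$, that is, $\log\mu(0)\ge-1$.
Integrating (\ref{eq:key}) and using $0\le V\le n$, we get
\begin{equation}\label{eq:Hup}
 H(X_t)\le\frac n2+\frac{n-1}2\log\mu(t)-\frac{D(t)}{2n}.
\end{equation}
For $j\ge0$ define $t_j$ by $\Lambda(t_j)=nj$, and set
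$$
 x_j=\frac{t_{j+1}-t_j}n,\qquad y_j=\mu(t_j),\qquad
 z_j=\exp\left\{-\frac{D(t_{j+1})}{n(n+1)}\right\}\le1.
$$
Then $b=n\sum_jx_j$. By (\ref{eq:mono}) and $n!\le n^n$ we have
$e^{-nj}\ge x_j^n\,w(t_{j+1})$, and so
$$
 H(X_{t_{j+1}})\ge\phi(t_{j+1})-n(j+1)\ge n\log x_j-n.
$$
Comparing with (\ref{eq:Hup}), we find
\begin{equation}\label{eq:rec}
 x_j\le e^{3/2}\,y_{j+1}^{\,p}\,z_j^{1-p},\qquad p=\frac{n-1}{2n}\in[0,1/2).
\end{equation}
\par
We first check that $x_j$ grows subexponentially. Since $y_j\le\mu(0)e^{nj}$,
(\ref{eq:rec}) gives $x_j=O(e^{nj/2})$. If $x_j=O(e^{\gamma j})$ with $0<\gamma<n$,
then
$$
 y_j=\int_{t_j}^b\frac{\Fb(s)}{\Fb(t_j)}\dd s
 \le n\sum_{i\ge j}e^{-n(i-j)}x_i=O(e^{\gamma j}),
$$
and (\ref{eq:rec}) gives $x_j=O(e^{\gamma j/2})$. By iteration,
$\Sigma_\gamma:=\sum_je^{-\gamma j}x_j$ is finite for every $\gamma>0$.
\par
Next we bound $y_j$ without the factor $n$. Let $Y$ be the first component of $X_t$
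and $R$ the sum of its components. Then $Y=RB$, where $B$ is independent of $R$ and
has the Beta$(1,n-1)$ distribution ($B=1$ if $n=1$). Since
$\E[B^n]=\binom{2n-1}n^{-1}\ge4^{-n}$, the inequalities of Jensen and Minkowski give
$$
 n\mu(t)=\E[R]\le(\E[R^n])^{1/n}\le4(\E[Y^n])^{1/n}
 \le4\int_t^b\left[\frac{\Fb(s)}{\Fb(t)}\right]^{1/n}\dd s.
$$
Thus $y_j\le4\sum_{i\ge j}e^{-(i-j)}x_i$, and for all small $\gamma>0$,
$$
 \sum_{j\ge0}e^{-\gamma j}y_{j+1}
 \le\frac{4e^\gamma}{1-e^{\gamma-1}}\,\Sigma_\gamma\le6.4\,\Sigma_\gamma.
$$
As $e^{3/2}<4.5$ and $p<1/2$, (\ref{eq:rec}) and the weighted arithmetic-geometric
mean inequality yield
$$
 x_j\le4.5\,(y_{j+1}/30)^p(30z_j)^{1-p}\le0.075\,y_{j+1}+135\,z_j.
$$
Hence $\Sigma_\gamma\le\frac12\Sigma_\gamma+135\sum_jz_j$. We absorb the finite first
term on the right and let $\gamma\to0$, obtaining $b\le270\,n\sum_jz_j$. Finally, $D$
increases and $\int_{t_j}^{t_{j+1}}\lambda(t)\dd t=n$, so $n\sum_jz_j$ does not exceed
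the integral in (\ref{eq:main}).
\end{proof}

\begin{corollary}\label{cor:bounded}
Let $X$ be an $n$-dimensional Schur-constant vector whose generator has endpoint $b$.
If $V(X_t)\le v<n$ for all $t\in[0,b)$, then
$$
 b\le270\,\frac{n(n+1)}{n-v}\,e^{H(X)/n}<\infty.
$$
\end{corollary}
\begin{proof}
Insert $D(t)\ge(n-v)\Lambda(t)$ in (\ref{eq:main}).
\end{proof}

\begin{corollary}\label{cor:rate}
Let $X$ have pdf $w(x_1+\dots+x_n)$ on $(0,\infty)^n$, where $w$ is positive and
decreasing on some half-line. Then
\begin{equation}\label{eq:rate}
 \liminf_{t\to\infty}\Lambda(t)\,[n-V(X_t)]\le n(n+1).
\end{equation}
In particular, $\limsup_{t\to\infty}V(X_t)\ge n$.
\end{corollary}
\begin{proof}
Otherwise there are $c>1$ and $t_0$ such that $\Lambda(t_0)>0$ and, on $[t_0,\infty)$,
the function $w$ is positive and decreasing and $n-V(X_t)\ge c\,n(n+1)/\Lambda(t)$.
Apply Theorem \ref{th:main} to $X_{t_0}$, whose endpoint is infinite. The integral in
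(\ref{eq:main}) is at most
$\int_{t_0}^\infty[\Lambda(t_0)/\Lambda(t)]^c\lambda(t)\dd t<\infty$, a contradiction.
\end{proof}

Together with \cite[Theorem 5.3]{DPS}, this shows that $\limsup_{t\to\infty}V(X_t)=1$
for every IFR lifetime with a strictly decreasing pdf on $(0,\infty)$. The next two
examples concern the sharpness of the corollaries.

\begin{example}\label{ex:beta}\rm
Let $w(r)$ be proportional to $(b-r)^\alpha$ on $(0,b)$, with $\alpha\ge0$ and
$b<\infty$. Every $X_t$ is a rescaled copy of $X$. If $R$ is the sum of the components
of $X$, then $1-R/b$ is Beta$(\alpha+1,n)$, so $-\log(1-R/b)$ is a sum of independent
exponential variables with rates $\alpha+1,\dots,\alpha+n$. Therefore
$$
 V(X_t)=v:=\sum_{i=1}^n\frac{\alpha^2}{(\alpha+i)^2},\qquad
 n-v\ge\sum_{i=1}^n\frac i{\alpha+i}\ge\frac{n(n+1)}{2(\alpha+n)}.
$$
Since $e^{H(X)/n}\le e\mu(0)=eb/(\alpha+n+1)$, we obtain
\begin{equation}\label{eq:beta}
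 b\ge\frac1{2e}\,\frac{n(n+1)}{n-v}\,e^{H(X)/n}.
\end{equation}
So Corollary \ref{cor:bounded} is optimal up to an absolute constant, for every $n$
and every $v\in[0,n)$.
\end{example}

\begin{example}\label{ex:gomp}\rm
Let $w(r)$ be proportional to $\exp(-e^r)$, and put $z=e^t$. Under the pdf
proportional to $(r-t)^{n-1}w(r)$ on $(t,\infty)$, the variable $T=e^r-z$ has a pdf
proportional to $x^{n-1}e^{-x}q(x/z)$, $x>0$, where
$$
 q(u)=\frac1{1+u}\left[\frac{\log(1+u)}u\right]^{n-1}=1-\frac{n+1}2\,u+O(u^2)
$$
uniformly for $u>0$. With $a=(n+1)/(2z)$ it follows that $\E[T]=n(1-a)+O(z^{-2})$ and
$\E[T^2]=n(n+1)(1-2a)+O(z^{-2})$. Hence
$$
 V(X_t)=n-\frac{n(n+1)}z+O(z^{-2}),\qquad \Lambda(t)=z+n\log z+O(1).
$$
Thus equality holds in (\ref{eq:rate}), for a log-concave pdf, in every dimension.
\par
For comparison, take the Weibull lifetime with shape $\kappa$ considered in
\cite[Example 5.1]{DPS}. Up to an additive constant, $IC(X_t)$ is distributed as
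$T-(1-1/\kappa)\log(1+T/\Lambda(t))$ with $T$ standard exponential. Hence
$\Lambda(t)[1-V(X_t)]\to2(1-1/\kappa)$, which approaches the extremal value $2$ as
$\kappa\to\infty$.
\end{example}

\begin{remark}\rm
The residual varentropy need not converge, even for a log-concave lifetime. Let $n=1$
and let $\phi$ be continuous with slope $j!$ on $(j-1,j)$. Put $\eta=(j+1)^{-1/2}$ and
$t=j-\eta/j!$. Estimating the second moment of $\phi-\phi(t)$ separately on $(t,j)$
and $(j,\infty)$ gives $V(X_t)\le\eta^2+2e\eta$. So $V(X_t)$ has lower limit $0$ and
upper limit $1$.
\end{remark}

\section{Results based on unimodality}\label{sec:unimodal}

Outside the Schur-constant class, residual lifetimes may fail to detect the dimension.
If the components are independent, the first being exponential and the others uniform,
then every residual vector has varentropy $1$. We now show that convex truncations
recover the constant $n$. The link with Section \ref{sec:schur} is provided by thin
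convex bodies around a ray.

\begin{lemma}\label{lem:needle}
Let $X$ have pdf $f$ on $\R^n$, let $x_0\in\R^n$ and $\|\theta\|=1$, and assume that
$w(r)=f(x_0+r\theta)$, $0<r<b$, is a generator. Assume also that $\log f$ is bounded
near $x_0+r\theta$ for every $r\in(0,b)$, and continuous at $x_0+r\theta$ for almost
every such $r$. Then $V_k(t)\le\Vb(X)$ for all $k\in[1,n]$ and $t\in[0,b)$ with
$\Fb_k(t)<\infty$.
\end{lemma}
\begin{proof}
For $n=1$ this follows from Remark \ref{rm:limit}. Let $n\ge2$ and $t<s<s'<b$. The set
$$
 K_\varepsilon=\big\{x_0+r\theta+z:\ s\le r\le s',\ z\perp\theta,\
 \|z\|\le\varepsilon(r-t)^{(k-1)/(n-1)}\big\}
$$
is a convex body, because the exponent lies in $[0,1]$. By compactness, $\log f$ is
bounded on it for small $\varepsilon$. After rescaling $z$, dominated convergence
gives
$$
 \lim_{\varepsilon\to0}\varepsilon^{1-n}\int_{K_\varepsilon}f\,(\log f)^i\dd x
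 =c_n\int_s^{s'}(r-t)^{k-1}w\,(\log w)^i\dd r,\qquad i=0,1,2,
$$
where $c_n$ is the volume of the unit ball of $\R^{n-1}$. So the variance of $\phi$
under the pdf proportional to $(r-t)^{k-1}w(r)$ on $(s,s')$ is at most $\Vb(X)$. Let
$s\downarrow t$ and $s'\uparrow b$, and use Remark \ref{rm:limit}.
\end{proof}

\begin{theorem}\label{th:unimodal}
Let $X$ have pdf $f$ on $\R^n$. Then $\Vb(X)\ge n$ in each of the following cases:
\begin{itemize}
\item[(a)] $f$ is quasi-concave and $S_X$ is unbounded;
\item[(b)] on some nonempty open cone, $f$ is positive, continuous and decreasing
along the rays from the vertex.
\end{itemize}
\end{theorem}
\begin{proof}
We first find a ray which satisfies the hypotheses of Lemma \ref{lem:needle} with
$b=\infty$, and on which $w$ is integrable. In case (b), integration in polar
coordinates shows that almost every ray of the cone has this property, once an initial
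segment is removed.
\par
In case (a), each discontinuity point of $f$ lies on the boundary of a convex set
$\{f>y\}$ with $y>0$ rational. So $f$ is continuous almost everywhere. The closure of
$\{f>y\}$ has measure at most $1/y$. The intersection of these closures is thus a
convex null set, hence contained in a hyperplane $\Pi$, and $f$ is locally bounded
above outside $\Pi$. On a simplex $f$ is not smaller than its minimum over the
vertices, so $f$ is locally bounded away from $0$ in the interior of $S_X$. This
interior is convex and unbounded, and therefore invariant under translation by the
positive multiples of some unit vector $\theta$.
\par
By Fubini's theorem there is a line parallel to $\theta$ which meets the interior of
$S_X$, meets $\Pi$ at most once, and meets the discontinuity set in a null set, and on
which $f$ is integrable. The restriction of $f$ to this line is unimodal, integrable
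and eventually positive, hence eventually decreasing. It suffices to take $x_0$ far
enough along the line.
\par
Suppose now that $\Vb(X)<n$. Put $v=n+1$ and $\varrho=\sqrt v/(\sqrt v-1)>1$. If
$k\in[1,n]$ and $\Fb_k(0)<\infty$, then $V_k\le v$ by Lemma \ref{lem:needle}, and
Proposition \ref{pr:tail} gives $w(r)=O(r^{-\varrho k})$. Hence $\Fb_{k'}(0)<\infty$
for $1\le k'<\varrho k$. Starting from $k=1$, we reach $\Fb_n(0)<\infty$ in finitely
many steps. Then $w/\Fb_n(0)$ generates an $n$-dimensional Schur-constant vector. By
Lemma \ref{lem:needle} its residual varentropy never exceeds $\Vb(X)<n$. Since
$b=\infty$, this contradicts Corollary \ref{cor:bounded}.
\end{proof}

Case (b) includes every continuous positive pdf on $(0,\infty)^n$ which decreases in
each coordinate. For log-concave pdf's there is a quantitative statement, which
reduces to $\Vb(X)=n$ when the support is unbounded.

\begin{theorem}\label{th:volume}
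If $X$ has a log-concave pdf on $\R^n$, then
$$
 0\le n-\Vb(X)\le2000\,(n+1)\left(\frac{e^{H(X)}}{|S_X|}\right)^{1/n}.
$$
\end{theorem}
\begin{proof}
The first inequality follows from (K1). For the second, assume $\Vb(X)<n$ and put
$A=270\,n(n+1)/(n-\Vb(X))$. We may take $f$ upper semicontinuous, with its maximum at
the origin. Consider the unit vectors $\theta$ whose rays meet the interior of $S_X$,
and let $0<r<b(\theta)$ describe the intersection. Since $\log f$ is continuous in
this interior, Lemma \ref{lem:needle} applies to each of these rays. Set
$$
 M(\theta)=\frac1{(n-1)!}\int_0^{b(\theta)}r^{n-1}f(r\theta)\dd r,
$$
so that $\int M(\theta)\dd\theta=1/(n-1)!$. For almost every $\theta$, the function
$f(r\theta)/M(\theta)$ generates a log-concave Schur-constant vector. By (K1) its
entropy is at most $n+\log(M(\theta)/f(0))$. Corollary \ref{cor:bounded} gives
$b(\theta)^n\le(eA)^nM(\theta)/f(0)$, and hence
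$$
 |S_X|=\frac1n\int b(\theta)^n\dd\theta\le\frac{(eA)^n}{n!\,f(0)}
 \le\left(\frac{e^2A}n\right)^ne^{H(X)}.
$$
In the last step we used $n!\ge(n/e)^n$ and $H(X)\ge-\log f(0)$. The result follows
because $270e^2<2000$.
\end{proof}

\begin{remark}\rm
In Example \ref{ex:beta} with $\alpha>0$ we have $\Vb(X)=v$ by (K2), and
$|S_X|^{1/n}\ge b/n$. By (\ref{eq:beta}), the second inequality of Theorem
\ref{th:volume} is reversed for these vectors if $2000$ is replaced by $1/(2e)$. It is
therefore optimal up to an absolute constant.
\end{remark}

\section{Varentropy and oscillating densities}\label{sec:osc}

It remains to see what survives of Theorem \ref{th:unimodal} when unimodality is
dropped. Some condition on the support is needed, since a uniform distribution on an
unbounded set of finite measure has $\Vb(X)=0$. For convex supports, the theorem of
Slavin and Vasyunin has the following consequence.

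\begin{proposition}\label{pr:one}
If $X$ has a pdf on $\R^n$ with unbounded convex support, then $\Vb(X)\ge1$.
\end{proposition}
\begin{proof}
Suppose that $\Vb(X)<1$. By Remark \ref{rm:limit}, $f(\log f)^i$ is integrable for
$i=0,1,2$. After an isometry, $S_X$ contains $(0,\infty)\times B$ for an open ball
$B\subset\R^{n-1}$. Choose $y\in B$ such that $w=f(\cdot,y)$ is integrable and $y$ is
a Lebesgue point of all the functions
$\int_s^{s'}f(r,\cdot)[\log f(r,\cdot)]^i\dd r$, with $i=0,1,2$ and $0<s<s'$
rational. (For $n=1$ take $w=f$.) Truncating to thin cylinders, we see that $\log w$
has variance at most $\Vb(X)$ under the pdf proportional to $w$ on $(s,s')$. By Remark
\ref{rm:limit} this extends to all subintervals of $(0,\infty)$.
\par
The map $W(r)=\int_0^rw(s)\dd s$ carries $w(r)\dd r$ to Lebesgue measure on the
bounded interval $(0,W(\infty))$. So (K3) applies to $\psi=-\log w\circ W^{-1}$, and
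$e^\psi$ is integrable. But its integral equals
$\int_0^\infty w(r)^{-1}w(r)\dd r=\infty$, a contradiction.
\end{proof}

We shall prove that the constant $1$ is optimal in every dimension. Our pdf will
return to its maximum on thinner and thinner spherical shells, in such a way that on
each convex body the information content is hardly more spread out than a standard
exponential variable. We first record what is needed about convex bodies.

\begin{definition}\rm
Fix $n$. A probability measure $\nu$ is {\em admissible} on $I=[r_0,r_1]$, where
$r_0<r_1$, if $\nu(I)=1$ and the function $\Phi(u)=\nu([r_0,r_0+u|I|])$, $0\le u\le1$,
is such that $\Phi^{1/n}$ is concave and $\Phi(u)\le4n\sqrt u$.
\end{definition}

Admissible measures are absolutely continuous, and admissibility is preserved by
increasing affine maps.

\begin{lemma}\label{lem:adm}
(a) If $U$ is uniform on a convex body $K\subset\R^n$, then the distribution of
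$\|U\|$ is admissible on $\{\|x\|:x\in K\}$.
\\
(b) For every $\eta>0$ there is $\delta>0$ with the following property. Let $\nu$ be
admissible on $I$, and take finitely many disjoint intervals of length at most
$\delta|I|$. Replacing the pdf of $\nu$ by its average on each of them changes it by
at most $\eta$ in $L^1(\R)$.
\end{lemma}
\begin{proof}
(a) Concavity follows from the Brunn--Minkowski inequality for the sets
$K\cap\{\|x\|\le r\}$. For $r=r_0+u(r_1-r_0)$ we have
$r^2-r_0^2\le u(r_1^2-r_0^2)$. Applying (K4) to $P(x)=\|x\|^2-r_0^2$ and
$A=K\cap\{\|x\|\le r\}$ gives $\Phi(u)\le4n\sqrt u$.
\par
(b) Let $I=[0,1]$. By Helly's theorem, every sequence of admissible functions $\Phi$
has a pointwise convergent subsequence, and the limit is admissible. By concavity of
$\Phi^{1/n}$ the derivatives converge almost everywhere, and by Scheff\'e's lemma they
converge in $L^1$. So the admissible pdf's form a compact subset of $L^1(\R)$. Cover
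it by finitely many balls of radius $\eta/3$, centred at continuous functions with
compact support. For small $\delta$, averaging moves each centre by at most $\eta/3$,
whatever the intervals. Since averaging is a contraction of $L^1$, the claim follows.
\end{proof}

Let $\mathcal D$ be the convex cone of nonnegative decreasing sequences
$(d_i)_{i\ge0}$. For $j\ge0$, let $\mathcal E_j$ consist of the nonnegative sequences
with $d_i=0$ for $i<j$ and $d_{j+1}\ge d_{j+2}\ge\cdots$, the term $d_j$ being free.
Thus $\mathcal D\subset\mathcal E_0$. Distances between sequences are measured in
$\ell^1$, and we write $\mathbf e=(1,0,0,\dots)$.

\begin{lemma}\label{lem:comb}
Let $l\ge0$ be an integer and let $\eta>0$. There is a step function
$N:[0,1]\to\{0,\dots,l\}$ which vanishes near $0$ and $1$, has finitely many jumps,
all of size $1$, and has the following properties.
\begin{itemize}
\item[(i)] The sequence $(|\{N=i\}|)_{i\ge0}$ is in $\mathcal D$, and
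$|\{N=0\}|\le2/(l+2)$.
\item[(ii)] If $\nu$ is admissible on an interval $I$, then the sequence
$\sigma_i=\nu(\{r\in(0,1):N(r)=i\})$ is within $\eta$ of an element of $\mathcal E_j$
for some $j\le l$.
\item[(iii)] If moreover $I\not\subset(0,1)$, then $\sigma$ is within $\eta$ of an
element of $\mathcal D$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $l$, for all $\eta$ simultaneously. For $l=0$ take $N=0$. Let
$l\ge1$, take $\delta$ from Lemma \ref{lem:adm}(b), and let $\widetilde N$ be the
function corresponding to $l-1$ and $\widetilde\eta=\eta/(2+1/\delta)$. Put
$$
 p=\frac2{l+3},\qquad \tau=\frac1{(l+2)(l+3)}.
$$
Divide $[\tau,1-\tau]$ into cells of a common length $\rho\le\delta\tau$. The final
open subinterval of a cell, of length $(1-p)\rho$, will be called its tooth. On each
tooth let $N$ equal $1+\widetilde N$, transported by the increasing affine map from
$(0,1)$. Let $N=0$ elsewhere. The assertions on the jumps are then clear.
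\par
Under the uniform distribution on a cell, $N$ has the distribution $\pi$ given by
$\pi_0=p$ and $\pi_{i+1}=(1-p)|\{\widetilde N=i\}|$. Since
$\pi_1\le2(1-p)/(l+1)=p$, we have $\pi\in\mathcal D$. The sequence in (i) is
$2\tau\mathbf e+(1-2\tau)\pi$, and $2\tau+p=2/(l+2)$. This proves (i).
\par
Suppose that $|I|\ge\rho/\delta$. Averaging the pdf of $\nu$ over the cells shows that
$\sigma$ is within $\eta$ of a nonnegative combination of $\mathbf e$ and $\pi$. This
combination is in $\mathcal D$, so (ii) and (iii) hold.
\par
Suppose next that $|I|<\rho/\delta$, so that $|I|<\tau$. If $I\not\subset(0,1)$, then
$I$ meets no cell and $\sigma$ is a multiple of $\mathbf e$, which gives (ii) and
(iii). If $I$ is contained in a tooth, then (ii) follows from property (ii) of
$\widetilde N$ by shifting the index. In the remaining case $I\subset(0,1)$ meets at
most $2+1/\delta$ teeth and is contained in none of them. By property (iii) of
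$\widetilde N$, the contribution of each of these teeth to $\sigma$ is within
$\widetilde\eta$ of a sequence $(0,d_0,d_1,\dots)$ with $d\in\mathcal D$. The rest of
$I$ contributes a multiple of $\mathbf e$. Hence $\sigma$ is within $\eta$ of an
element of $\mathcal E_0$.
\end{proof}

\begin{theorem}\label{th:example}
For every $n\ge1$ and $\varepsilon>0$ there is a random vector $X$ in $\R^n$ whose pdf
is bounded, infinitely differentiable, spherically symmetric and everywhere positive,
and which satisfies $\Vb(X)\le1+\varepsilon$.
\end{theorem}
\begin{proof}
Fix $h\in(0,1]$. For each integer $k\ge1$ let $N_k$ be given by Lemma \ref{lem:comb}
with
$$
 l_k=k^{n+1},\qquad \eta_k=h\,2^{-k}e^{-l_k}(l_k+2)^{-2}.
$$
Define $\psi_0(x)=hN_k(\|x\|-k+1)$ for $k-1\le\|x\|\le k$. By property (i),
$$
 \int_0^1e^{-hN_k(r)}\dd r\le\frac2{(l_k+2)(1-e^{-h})}.
$$
Since $\sum_kk^{n-1}/l_k<\infty$, the function $e^{-\psi_0}$ is integrable on $\R^n$.
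\par
Let $K$ be a convex body, and put
$$
 a_i=|\{x\in K:\psi_0(x)=hi\}|,\qquad Z=\int_Ke^{-\psi_0}\dd x=\sum_ia_ie^{-hi}.
$$
Consider the finitely many $k$ for which $K$ meets the shell $\{k-1<\|x\|<k\}$ in
positive measure, and let $K_k=K\cap\{\|x\|\le k\}$. Then
$a=\sum_k|K_k|\sigma^{(k)}$, where $\sigma^{(k)}$ is the sequence of Lemma
\ref{lem:comb} for $N_k$ and for the distribution of $\|U\|-k+1$, with $U$ uniform on
$K_k$. This distribution is admissible by Lemma \ref{lem:adm}(a). Since
$\psi_0\le l_k$ on $K_k$, we have
\begin{equation}\label{eq:Kk}
 |K_k|\le e^{l_k}Z.
\end{equation}
If $K$ is contained in a single open shell, there is only one term, and we apply (ii).
Otherwise no $K_k$ is contained in the $k$-th open shell. We then apply (iii) to every
term and put $j=0$. In both cases we obtain one index $j$, not exceeding any of the
$l_k$ involved, and sequences $d^{(k)}\in\mathcal E_j$ within $\eta_k$ of
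$\sigma^{(k)}$. We may assume that $d^{(k)}_i=0$ for $i>l_k$, because deleting these
terms preserves $\mathcal E_j$ and does not increase the distance.
\par
Put $c=h(j+1)+1$ and
$$
 \chi_i=e^{-hi}\big[(hi-c)^2-(1+h)^2\big].
$$
We claim that
\begin{equation}\label{eq:chi}
 \sum_id_i\chi_i\le0\qquad\hbox{for every finitely supported }d\in\mathcal E_j.
\end{equation}
Indeed, let $T$ be a standard exponential variable conditioned on $T<hL$, where
$L\ge1$ is an integer. Since $\int_0^x[(s-1)^2-1]e^{-s}\dd s=-x^2e^{-x}$, we have
$\E[(T-1)^2]\le1$. By Minkowski's inequality,
$\E[(h\lfloor T/h\rfloor-1)^2]\le(1+h)^2$. The probabilities
$\PP(\lfloor T/h\rfloor=i)$, $0\le i<L$, are proportional to $e^{-hi}$, so this says
that $\chi_{j+1}+\dots+\chi_{j+L}\le0$. As $\chi_j=0$, summation by parts gives
(\ref{eq:chi}).
\par
For $i\le l_k$ we have $|\chi_i|\le(l_k+2)^2$. From (\ref{eq:Kk}) and (\ref{eq:chi})
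it follows that
$$
 \sum_ia_i\chi_i\le\sum_k|K_k|\,\eta_k(l_k+2)^2\le hZ,
$$
that is,
\begin{equation}\label{eq:step}
 \frac1Z\int_K(\psi_0-c)^2e^{-\psi_0}\dd x\le(1+h)^2+h.
\end{equation}
\par
The function $\psi_0$ vanishes near the origin, and its radial profile has isolated
jumps of size $h$. Smoothing each jump in a small neighbourhood, we obtain a smooth
radial function $\psi\ge0$ with $|\psi-\psi_0|\le h$. Let $X$ have pdf proportional to
$e^{-\psi}$. The pdf of $[X\,|\,X\in K]$ is at most $e^{2h}e^{-\psi_0}/Z$. By
(\ref{eq:step}) and Minkowski's inequality,
$$
 V([X\,|\,X\in K])\le\E[(\psi(X)-c)^2\,|\,X\in K]
 \le e^{2h}\left(\sqrt{(1+h)^2+h}+h\right)^2.
$$
The last expression does not depend on $K$, and it tends to $1$ as $h\to0$.
\end{proof}

\begin{remark}\rm
By Theorem \ref{th:unimodal} and (K1), the minimum of $\Vb$ over the positive
quasi-concave pdf's on $\R^n$ is $n$. By Proposition \ref{pr:one} and Theorem
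\ref{th:example}, its infimum over all positive pdf's, or over the smooth ones, is
$1$. We do not know whether this infimum is attained when $n\ge2$.
\end{remark}

\end{document}
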